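# The Rule of Three for Estimating Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much of a population must be set aside before a confidence limit needs no assumptions about it? Under i.i.d. sampling the answer is about $\log(1/\alpha)/N$, or three observations' worth at the 5% level. For any just-identified estimating equation that is continuous in the parameter, or upper hemicontinuous if set-valued, we construct a limit from a pilot sample and $n$ further observations. With probability at least $1-\alpha$, it is consistent with a subpopulation omitting a share of at most $1-\alpha^{1/n}$. This holds for every law, sample size and dimension. In least squares, no informative procedure can omit asymptotically less. At a regular root and for $\alpha\le0.1$, the limit equals the sandwich Wald limit to first order. As an application, we obtain a distribution-free, finite-sample upper confidence bound for the tipping fraction of a fully refitted regression.

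## 1. Introduction

Konrad and Kuschnig (2026a) measure the fragility of a regression conclusion by its *tipping fraction*, the least population share whose exclusion reverses it. Their intervals, like the regression intervals they audit, are justified asymptotically at a fixed law. When the margin is small, their supplement reports coverage as low as 72%, counting samples without an interval as misses (Konrad and Kuschnig, 2026b, Section S5.2).

Some restriction on the law appears unavoidable. Bahadur and Savage (1956) showed that no informative interval for a mean is valid under all laws, because the mean can be determined by records too rare to be sampled. Yet these counterexamples are themselves extremely fragile: their tipping fractions are of order $1/N$ or less.

We therefore use the tipping fraction as the *tolerance* of inference. A report counts as an error when the population contradicts it and continues to do so after every exclusion of share $p$. We ask how small $p$ can be, which estimators can be handled, and how much precision is lost.

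### 1.1. Contributions

Our main result, Theorem 1, gives finite-sample confidence limits with tolerance $1-\alpha^{1/n}\le\log(1/\alpha)/n$. It covers least squares, just-identified instrumental variables, logit, quantile regression and stacked multi-step estimators. All nuisance parameters are refitted after the exclusion. Sampling must be i.i.d., but no moment, rank, density or specification condition is imposed. The tolerance does not depend on the number of parameters.

For least squares, this tolerance is asymptotically the smallest possible, including its constant, when the pilot has size $o(N)$ (Proposition 1). The usual heteroskedasticity-robust intervals fail the same requirement even at a tolerance of 5% (Proposition 2).

The guarantee has no first-order cost at regular laws when $\alpha\le0.1$. The limits match the Wald limits in fixed dimension (Theorem 2). Under design and moment bounds, they also do so in least squares with nearly $\sqrt N$ controls (Theorem 3).

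Tipping fractions themselves solve set-valued estimating equations. This yields a distribution-free upper confidence bound for the refitted tipping fraction of the sampled population, and a finite-sample counterpart of the Konrad–Kuschnig interval (Section 4).

### 1.2. Related literature

Existing intervals that combine finite-sample validity with the Gaussian width require prior bounds. Romano and Wolf (2000) and Ming et al. (2026) treat means with known support, and Ramdas and Martinez-Taboada (2026) use a known moment generating function bound. Derumigny, Girard, and Guyonvarch (2025) treat means and least squares under known moment bounds. Among general methods, universal inference needs a likelihood model (Wasserman, Ramdas, and Balakrishnan, 2020), and the HulC needs control of median bias (Kuchibhotla, Balakrishnan, and Wasserman, 2024). Neither generally attains the Wald width.

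Our retained laws form the neighborhood of Horowitz and Manski (1995). The constant $1-\alpha^{1/n}$ is familiar from tolerance limits (Wilks, 1941) and from the rule of three for unobserved events (Hanley and Lippman-Hand, 1983). Trimming at this scale also governs optimal mean estimation (Lugosi and Mendelson, 2021). Moitra and Rohatgi (2023) study the computation of the refitted tipping count in a fixed sample.

The probabilistic input is the test of Gaffke (2005) for one nonnegative mean, whose validity was proved by Vlassis and Thomas (2026). We combine it with the cutoff representation of Rockafellar and Uryasev (2000) and the fixed-point argument for the existence of roots in Aitchison and Silvey (1958). The new step is a minimax reduction. It lets one scalar test certify that a *single* subpopulation satisfies a continuum of moment inequalities, so neither the level nor the exclusion is divided among parameters.

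**Roadmap.** Section 2 defines the target and shows what cannot be done. Section 3 gives the construction and its guarantees, Section 4 treats tipping fractions, and Section 5 discusses scope. Proofs are in the Appendix.

## 2. Conclusions up to an Exclusion

### 2.1. Estimating equations and retained roots

Records $O_1,\dots,O_N$ are i.i.d. from an arbitrary law $P$ on a Euclidean space. An *estimating equation* assigns a nonempty compact convex set $\psi(o,\theta)\subset\mathbb R^d$ to each record $o$ and parameter $\theta\in\mathbb R^d$. Throughout, $\psi$ is bounded on bounded sets and upper hemicontinuous in $\theta$, and

$$\underline\psi(o,\theta;\lambda):=\min_{g\in\psi(o,\theta)}\lambda'g$$

is Borel. These conditions concern the chosen formula and do not restrict $P$.

For a single-valued $\psi$, upper hemicontinuity is continuity. Least squares has $\psi=x(y-x'\theta)$, where $x=(w,z')'$ collects a focal regressor and controls. Set values accommodate indicators, which may take any value in $[0,1]$ at a tie, as in quantile regression. The target is $a'\theta$ for a fixed unit vector $a$.

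**Definition 1** (Retained roots). For $0<p<1$, let $\mathcal R(p)$ contain the Borel rules $R(o)\in[0,1]$ that vanish outside a bounded set and satisfy $\mathbb ER\ge1-p$. A *root* of $R$ is a $\theta$ with $\mathbb E[R\,g(O)]=0$ for some measurable selection $g(o)\in\psi(o,\theta)$. Let $\vartheta^+(p)$ and $\vartheta^-(p)$ be the supremum and infimum of $a'\theta$ over all roots of rules in $\mathcal R(p)$. A lower limit $\hat\ell$ is *valid up to $p$* at level $\alpha$ if

$$\mathbb P\{\hat\ell>\vartheta^+(p)\}\le\alpha\qquad\text{for every }P.$$

We set $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$, and use outer probability where necessary. Bounded support makes every retained expectation finite. Admitting more rules would only weaken the requirement.

Suppose the statement $a'\theta\le b$ survives every exclusion of share $p$. A limit that is valid up to $p$ then contradicts it with probability at most $\alpha$.

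### 2.2. The smallest possible exclusion

Both propositions concern the least-squares coefficient on $w$.

**Proposition 1** (Necessary exclusion)**.** *If a possibly randomized limit $\hat\ell$ is valid up to $p$, then under every law with finite second moments,*

$$\mathbb P(\hat\ell>-\infty)\le\alpha(1-p)^{-N}.$$

*Hence limits that are finite with probability tending to one under even one such law require $\liminf Np\ge\log(1/\alpha)$.*

**Proposition 2** (Failure of the Wald interval)**.** *There is a sequence of laws, with one regressor and no controls, under which the nominal 95% HC3 Wald interval lies entirely above $\vartheta^+(0.05)$ with probability at least $0.09$ for all large $N$.*

The same follows for the shorter HC0 and HC2 intervals. A different construction is therefore needed.

## 3. Construction and Inference

### 3.1. Certifying a root

Reserve $n_0$ observations as a pilot and index the others by $1,\dots,n$, where $n=N-n_0\ge1$. From the pilot, choose a point $\tilde\theta$, an invertible matrix $A$ and a scale $\rho>0$. The intended choices make $A\,\mathbb E\psi(O,\theta)$ approximately the vector from $\theta$ to the root.

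A continuous field that points inward everywhere on a sphere vanishes somewhere inside it. We test this property on spheres centered at $\theta_c:=\tilde\theta+\rho a$. At the boundary point $\theta_c-te$, where $\|e\|=1$, a record contributes the inward score

$$q_{t,e}(o):=\underline\psi(o,\theta_c-te;A'e).$$

Let $\zeta_0,\dots,\zeta_n$ be independent standard exponentials, the weights of the Bayesian bootstrap (Rubin, 1981). Write $\mathbb P^*$ and $\mathbb E^*$ for probability and expectation over them with the data held fixed. Define

$$\kappa:=\alpha^{1/n},\qquad p_n:=1-\kappa,\qquad V:=\kappa\zeta_0-p_n\sum_{i=1}^n\zeta_i,\qquad W_t:=\min_{\|e\|=1}\sum_{i=1}^n\zeta_i\,q_{t,e}(O_i).$$

A function $W$ of $\zeta_1,\dots,\zeta_n$ *passes* if

$$\mathbb P^*(W\le\xi V)\le\alpha\qquad\text{for every }\xi\ge0.\tag{1}$$

At $\xi=0$ this is an ordinary bootstrap check. Positive $\xi$ adds one unseen adverse record of size $\kappa\xi$ and credits the gain from the permitted exclusion. The two are calibrated so that $\mathbb P^*(V\ge0)=\alpha$.

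Shrink the sphere for as long as it passes, and report its lowest point in direction $a$:

$$\hat t:=\inf\{t\in(0,2\rho):W_s\text{ passes for all }s\in[t,2\rho]\},\qquad \hat\ell:=a'\theta_c-\hat t.\tag{2}$$

The upper limit $\hat u$ is minus the lower limit for $-a$.

### 3.2. Finite-sample coverage

**Theorem 1** (Rule of three)**.** *For every law $P$, dimension $d$, sample size $n$, level $\alpha\in(0,1)$ and pilot choice of $(\tilde\theta,A,\rho)$,*

$$\mathbb P\{\hat\ell>\vartheta^+(p_n)\}\le\alpha,\qquad \mathbb P\{\hat u<\vartheta^-(p_n)\}\le\alpha .$$

*If $\psi$ is single-valued and affine in $\theta$, this remains true when $\vartheta^\pm$ count only rules with a unique root.*

If any retained root exists, the interval with endpoints $\hat\ell$ and $\hat u$ therefore meets $[\vartheta^-(p_n),\vartheta^+(p_n)]$ with probability at least $1-2\alpha$. The last clause ensures that, in least squares, the guarantee does not rest on an exclusion that makes the design singular.

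Any prior bound on sensitivity at the single share $p_n$ gives coverage of the full-population parameter. For example, let $\theta_0$ be the least-squares coefficient and $u=y-x'\theta_0$. Suppose that $\mathbb E[xx']\succeq c_0I$, $\mathbb E\|x\|^4\le C_1^2$ and $\mathbb E\|xu\|^s\le C_2^s$ for known constants and some $s>2$. Hölder's inequality places every retained root within

$$\frac{C_2\,p_n^{1-1/s}}{c_0-C_1\sqrt{p_n}}=o(n^{-1/2})$$

of $\theta_0$ once the denominator is positive. Widening the interval by this amount covers $a'\theta_0$ itself.

### 3.3. First-order equivalence to the Wald limit

The following conditions concern precision only. Theorem 1 does not use them.

**Assumption 1** (Regular root)**.** *The law and dimension are fixed. There are a point $\theta_0$, a neighborhood $\mathcal N$ of it and an invertible matrix $J$ with the following properties.*

(C1) ***Moments.*** *Almost surely, $\psi(O,\theta_0)$ is a single vector $\psi_0(O)$, and $\mathbb E\psi_0=0$. The envelope of $\psi(O,\theta)$ over $\mathcal N$ is square integrable. With $\varphi:=J^{-1}\psi_0$, the variance $\omega^2:=\mathbb E(a'\varphi)^2$ is positive.*

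(C2) ***Smoothness.*** *The class $\{\underline\psi(\cdot,\theta;\lambda):\theta\in\mathcal N,\|\lambda\|\le1\}$ is $P$-Donsker. For some $\beta>0$, uniformly over $\|\lambda\|\le1$,*

$$\mathbb E\,\underline\psi(O,\theta;\lambda)=-\lambda'J(\theta-\theta_0)+O(\|\theta-\theta_0\|^{1+\beta}).$$

(C3) ***Pilot.*** *We take $n_0=\lceil N/\log N\rceil$ and $\rho=N^{-1/2}\log^2N$. The pilot satisfies $\tilde\theta-\theta_0=O_p(n_0^{-1/2})$ and $A-J^{-1}=o_p(1/\log^2N)$.*

**Theorem 2** (No first-order cost)**.** *Under Assumption 1 and for fixed $\alpha\le0.1$,*

$$\hat\ell=a'\theta_0+\frac1N\sum_{i=1}^Na'\varphi(O_i)-\frac{z_{1-\alpha}\,\omega}{\sqrt N}+o_p(N^{-1/2}),\tag{3}$$

*and $\hat u$ has the same expansion with $+z_{1-\alpha}$.*

The sum runs over the whole sample, so (3) is the expansion of the usual Wald limit. In least squares, take the pilot OLS estimate and the inverse pilot Gram matrix. Assumption 1 then holds if $Q:=\mathbb E[xx']$ is nonsingular, $\omega>0$, and $\mathbb E\|x\|^4+\mathbb E\|xu\|^2<\infty$.

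**Theorem 3** (Many controls)**.** *In least squares, let the law, $a$ and $d$ vary with $N$, and put $\varphi=Q^{-1}xu$. Suppose that, for a fixed $C$,*

$$C^{-1}I\preceq Q\preceq CI,\quad \|x\|^2\le Cd\ \text{a.s.},\quad \mathbb Eu^2\le C,\quad \omega\ge C^{-1},\quad \mathbb E|a'\varphi|^3\le C,$$

*and that $d\log^2N=o(\sqrt N)$. With the OLS pilot, $n_0=\lceil N/\log N\rceil$, $\rho=1$ and fixed $\alpha\le0.1$, the conclusion of Theorem 2 holds.*

## 4. Inference for Tipping Fractions

Let $\mathcal X(q)$ equal $\{1\}$ for $q<1$, $[0,1]$ for $q=1$ and $\{0\}$ for $q>1$. This correspondence is upper hemicontinuous, and

$$\min(1,q)=1-\chi+\chi q\qquad\text{for }\chi\in\mathcal X(q).\tag{4}$$

### 4.1. Full refitting

The share needed to move the refitted coefficient to $b$ is

$$p^\dagger_{\rm refit}:=\inf\{1-\mathbb ER:\ 0\le R\le1,\ \mathbb E[R\,x(y-bw-z'\gamma)]=0\text{ for some }\gamma\}.$$

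This is the population version of the stability measure of Moitra and Rohatgi (2023). Put $\varepsilon=y-bw-z'\gamma$ and $q=(\lambda'x)\varepsilon$. Consider the following equation in $(\gamma,\lambda,s)\in\mathbb R^{2d}$:

$$\psi=\big\{\big(\chi x\varepsilon,\ \chi z(\lambda'x),\ \min(1,q)-s\big):\chi\in\mathcal X(q)\big\}.\tag{5}$$

Let $\hat u$ be the upper limit for $s$, and set $\bar p:=1-\kappa(1-\hat u)$.

**Corollary 1** (Certified fragility)**.** *For every law, sample size and number of controls,*

$$\mathbb P(p^\dagger_{\rm refit}\le\bar p)\ge1-\alpha.$$

*Suppose also that $\alpha\le0.1$, second moments are finite, and Assumption 1 holds for* (5) *at a root with $s=p^\dagger_{\rm refit}$. With $q$ evaluated at that root,*

$$\bar p=\frac1N\sum_{i=1}^N\min(1,q_i)+z_{1-\alpha}\sqrt{\frac{\operatorname{Var}\{\min(1,q)\}}N}+o_p(N^{-1/2}),$$

*and coverage tends to $1-\alpha$.*

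Here the target belongs to the sampled population itself. The tolerance has become an adjustment of order $1/n$ to the reported bound.

### 4.2. Fixed reference adjustments

Following Konrad and Kuschnig (2026a), write $v=w-z'\pi$, $h=y-z'\eta$ and $q_b=v(h-bv)$. The floor $b=b_0+b_1\vartheta$ has prespecified $b_0$ and $b_1$. For the parameter $(\pi,\eta,\vartheta,\lambda,s)$, take

$$\psi=\big\{\big(zv,\ zh,\ v(h-\vartheta v),\ \chi q_b,\ \min(1,\lambda q_b)-s\big):\chi\in\mathcal X(\lambda q_b)\big\}.\tag{6}$$

**Corollary 2** (Fixed-adjustment interval)**.** *At any root of a rule $R$, the coordinate $s$ is the least share of the retained law whose further exclusion brings net support to zero, with that law's adjustments and floor held fixed. Theorem 1 thus gives finite-sample limits for this share, up to an exclusion of $p_n$ from the reference population.*

*Suppose also that $\alpha\le0.1$, second moments are finite, and Assumption 1 holds for* (6) *at a root with $\mathbb Eq_b>0$ and $P(q_b<0)>0$. Then the limits have expansion* (3) *with the influence function of Konrad and Kuschnig (2026a, Theorem 1).*

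No orientation check is involved. If retained net support is negative, $s$ refers to the opposite conclusion. The second statement needs more cutoff regularity than their theorem does, because (C2) differentiates the cutoff equation.

## 5. Discussion

The guarantee in Theorem 1 concerns some retained root, and the corresponding subpopulation may depend on the sample. It does not identify who is excluded. If a share $p_n$ can move the population parameter a long way, the guarantee is correspondingly weak. Proposition 1 shows that this cannot be avoided in least squares.

The limits depend on the pilot split and can be infinite. We do not study their small-sample width. The theorems use exact probabilities in (1), so simulation error would require separate control. For least squares, each $W_t$ minimizes a quadratic on a sphere, while nonlinear equations may be harder to compute. A record may be an entire cluster of bounded size, which permits shocks shared within clusters. Fixed-count stratification is not covered.

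## Appendix A. Proofs

### A.1. Finite-sample coverage

We use three known results.

**(F1)** Let $X_1,\dots,X_n$ be independent and nonnegative with $\mathbb EX_i\le1$. Then $K:=\mathbb P^*\{\sum_{i\ge1}(X_i-1)\zeta_i\le\zeta_0\}$ satisfies $\mathbb P(K\le\alpha)\le\alpha$ (Vlassis and Thomas, 2026; stated as Theorem 2.1 in Ming et al., 2026).

**(F2)** Let a real function $f(\nu,R)$ be convex and lower semicontinuous in $\nu$ on a compact convex set, and concave in $R$ on a convex set. Then $\min_\nu\sup_Rf=\sup_R\min_\nu f$ (Fan, 1953).

**(F3)** The expectations of the measurable selections of a bounded, measurable, nonempty compact convex random set form a nonempty compact convex set. Its support function is the expected support function (Aumann, 1965; Molchanov, 2005, Chapter 2).

**Lemma 1** (One rule for all inequalities)**.** *Let $U$ be a compact metric space. Let $q_e(o)$ be jointly Borel, lower semicontinuous in $e\in U$, and bounded on bounded sets of records uniformly in $e$. Suppose that no $R\in\mathcal R(p_n)$ has $\mathbb E[Rq_e]>0$ for every $e$. Then $W=\min_e\sum_i\zeta_iq_e(O_i)$ passes with probability at most $\alpha$.*

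*Proof. Reduction to one score.* For each $R\in\mathcal R(p_n)$, the function $e\mapsto\mathbb E[Rq_e]$ is bounded, and it is lower semicontinuous by Fatou's lemma. Hence

$$f(\nu,R):=\int\mathbb E[Rq_e]\,\nu(de)$$

is affine and lower semicontinuous on the weakly compact set of probability measures $\nu$ on $U$. It is also affine in $R$, and $\mathcal R(p_n)$ is convex. By hypothesis, $\min_\nu f(\nu,R)\le0$ for each $R$. Thus (F2) supplies one $\nu$ such that $q:=\int q_e\,\nu(de)$ satisfies

$$\mathbb E[Rq]\le0\quad\text{for all }R\in\mathcal R(p_n),\qquad W\le\sum_i\zeta_iq(O_i).\tag{7}$$

*The cutoff.* Let $-\xi$ be a $p_n$-quantile of $q$. Let $R_*$ equal one above this cutoff and zero below it, with a constant value at the cutoff chosen so that $\mathbb ER_*=\kappa$. Choose a bounded-support rule $R_0$ with $\mathbb ER_0>\kappa$. For each $\delta\in(0,1)$, the rule

$$(1-\delta)R_*\mathbf 1\{\|O\|\le M\}+\delta R_0$$

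belongs to $\mathcal R(p_n)$ for all large $M$. Since $R_*q$ is bounded below, we may let $M\to\infty$ and then $\delta\to0$ in (7). This gives $\mathbb E[R_*q]\le0$. As $\mathbb E[R_*q]\ge-\kappa\xi$, we have $\xi\ge0$.

If $\xi=0$, then $q\le0$ almost surely. In that case $W\le0$, and (1) fails at $\xi=0$.

If $\xi>0$, put $X_i=(q(O_i)+\xi)_+/(\kappa\xi)$. Then

$$\mathbb EX_i=\frac{\mathbb E[R_*(q+\xi)]}{\kappa\xi}\le1,\qquad X_i-1\ge\frac{q(O_i)+p_n\xi}{\kappa\xi}.$$

Therefore $\sum_i(X_i-1)\zeta_i\le\zeta_0$ implies $\sum_i\zeta_iq(O_i)\le\xi V$, and hence $W\le\xi V$. Passing thus implies $K\le\alpha$, and (F1) completes the proof. □

*Proof of Theorem 1.* Condition on the pilot and put

$$t_0=\min\{a'\theta_c-\vartheta^+(p_n),\,2\rho\}.$$

If $\hat\ell>\vartheta^+(p_n)$, then $0\le\hat t<t_0$, so $W_{t_0}$ passes. We may therefore assume $t_0>0$. Let $B$ be the closed ball with center $\theta_c$ and radius $t_0$. Every interior point has $a'\theta>\vartheta^+(p_n)$, so none is a retained root.

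The scores $q_{t_0,e}$ are lower semicontinuous in $e$ because $\psi$ is upper hemicontinuous. By Lemma 1, it suffices to show that no $R\in\mathcal R(p_n)$ has $\mathbb E[Rq_{t_0,e}]>0$ for all unit $e$.

Suppose that $R$ does. Let $m(\theta)$ be the set of values $\mathbb E[Rg(O)]$ over selections of $\psi(\cdot,\theta)$. By (F3),

$$m(\theta)=\{g:\lambda'g\ge\mathbb E[R\,\underline\psi(O,\theta;\lambda)]\text{ for all }\lambda\}.$$

These sets are nonempty, compact and convex. For $\theta\in B$ they lie in a common closed ball $B'$, and Fatou's lemma shows that $m$ has a closed graph.

Let $\Pi_B$ be the projection onto $B$. By Kakutani's theorem, the correspondence

$$(\theta,g)\mapsto\{\Pi_B(\theta+Ag)\}\times m(\theta)$$

has a fixed point in $B\times B'$. At that point, $g\in m(\theta)$ and $Ag$ lies in the outward normal cone of $B$ at $\theta$.

If $\theta=\theta_c-t_0e$ were on the boundary, we would have $e'Ag\le0$. This contradicts $e'Ag\ge\mathbb E[Rq_{t_0,e}]>0$. So $\theta$ is interior, $Ag=0$ and $g=0$. We have found a retained root inside $B$, which is the required contradiction.

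The same strict inequalities rule out roots of $R$ on the boundary. For affine $\psi$, the roots form an affine subspace that meets the interior of $B$ but not its boundary, so the root is unique. This proves the last clause. The upper limit follows by symmetry. □

### A.2. Equivalence to the Wald limit

In this subsection, $z=z_{1-\alpha}$ and $r=\log(1/\alpha)$.

**Lemma 2** (The passing threshold)**.** *Fix $\alpha\le0.1$ and $\epsilon>0$. There is $\delta>0$ with the following property. Let $G=\sum_ig_i(\zeta_i-1)$, and let $W$ and $\Delta\ge0$ be functions of $\zeta_1,\dots,\zeta_n$ with*

$$|W-\tau-G|\le(1+|\tau|)\Delta\tag{8}$$

*for a constant $\tau$. Suppose that $1/n$, $\max_i|g_i|$, $\big|\|g\|-1\big|$ and $\mathbb E^*\Delta$ are at most $\delta$. Then $W$ passes if $\tau\ge z+\epsilon$, and does not pass if $\tau=z-\epsilon$.*

*Proof. A Gaussian–exponential bound.* Let $Z$ be standard normal and independent of $\zeta_0$. We claim that

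$$\Pr\{\zeta_0\ge r+s(z+Z)\}\le\alpha\qquad\text{for all }s\ge0.\tag{9}$$

For $s\le2z$, the probability is at most $\mathbb Ee^{-r-s(z+Z)}=\alpha e^{-sz+s^2/2}\le\alpha$.

For $s>2z$, let $H=\phi(z)/\alpha$. The Mills ratio bound gives $H\le z+1/z$, and log-concavity gives $1-\Phi(z-x)\le\alpha e^{Hx}$ for all $x$. Conditioning on $\zeta_0$ therefore bounds the probability by $\alpha e^{-ry}/(1-y)$, where $y=H/s$. Since $z\ge1.28$, we have $y\le(1+z^{-2})/2\le0.81$. Since $r\ge2.3$, the inequality $e^{-ry}\le1-y$ holds at $y=0$ and $y=0.81$, and by convexity in between. This proves (9).

For the rest, argue by contradiction along a sequence with $\delta\to0$. If $\tau=z-\epsilon$, Lindeberg's theorem gives $\mathbb P^*(W\le0)\to1-\Phi(z-\epsilon)>\alpha$, so $W$ eventually does not pass.

Now let $\tau\ge\tau_0:=z+\epsilon$. Passing is invariant under positive scaling. Multiplying by $\tau_0/\tau$, renaming, and taking a subsequence, we may assume

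$$W\ge\tau_0+G-\Delta,\qquad\|g\|\to\sigma\le1,\qquad\max_i|g_i|\to0,\qquad\mathbb E^*\Delta\to0.$$

Suppose that (1) fails at $\xi_n$, where $\xi_n\to\xi\in[0,\infty]$.

*Finite $\xi$.* Since $np_n\to r$, the pair $(G,V)$ converges in law to $(\sigma Z,\zeta_0-r)$. Hence

$$\limsup\mathbb P^*(W\le\xi_nV)\le\Pr\{\tau_0+\sigma Z\le\xi(\zeta_0-r)\}.$$

For $\xi=0$, the right side is below $\alpha$. For $\xi>0$, it is strictly below the left side of (9) at $s=\sigma/\xi$, because $\tau_0>\sigma z$. Both cases give a contradiction.

*Infinite $\xi$.* Put $s=1/\xi_n\to0$ and $S(x)=\min(1,e^{-x})$. This function is nonincreasing and 1-Lipschitz. Integrating out $\zeta_0$ and then the other weights gives

$$\begin{aligned}\mathbb P^*(W\le\xi_nV)&=\mathbb E^*S\Big(\frac{p_n\sum_{i\ge1}\zeta_i+sW}{\kappa}\Big)\\&\le\alpha\exp\Big\{\frac{s(\sum_ig_i-\tau_0)}{\kappa}\Big\}\prod_i(1+sg_i)^{-1}+\frac{s\,\mathbb E^*\Delta}{\kappa}.\end{aligned}$$

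Use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, together with $(\kappa^{-1}-1)|\sum_ig_i|=O(n^{-1/2})$. The bound is then at most $\alpha(1-s\tau_0)+o(s)$, which is eventually below $\alpha$. This is again a contradiction. □

For the next two proofs, define

$$\theta^*=\theta_0+\frac1n\sum_{i=1}^n\zeta_i\varphi(O_i),\qquad\bar\theta=\mathbb E^*\theta^*,\qquad g_i=\frac{a'\varphi(O_i)}{\omega\sqrt n},\qquad\tau(t)=\frac{\sqrt n\,(t-a'\theta_c+a'\bar\theta)}{\omega}.$$

Then

$$\frac{\sqrt n\,(t-a'\theta_c+a'\theta^*)}{\omega}=\tau(t)+G.\tag{10}$$

*Proof of Theorem 2.* Call a term *negligible* if its absolute supremum over $t\le2\rho$ and unit $e$ has $\mathbb E^*$-expectation $o_p(N^{-1/2})$.

*Linearization.* Put $f_{t,e}=q_{t,e}-e'A\psi_0$. With probability tending to one, all these functions lie in a fixed multiple of

$$\mathcal F_N=\{\underline\psi(\cdot,\theta;\lambda)-\lambda'\psi_0:\|\theta-\theta_0\|\le4\rho,\ \|\lambda\|\le1\}.$$

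The envelope of $\mathcal F_N$ tends to zero in $L^2(P)$ by upper hemicontinuity, (C1) and dominated convergence. Let $P_n$ denote the average over the $n$ main observations. Donsker equicontinuity and the multiplier inequality make both $(P_n-P)f_{t,e}$ and $n^{-1}\sum_i(\zeta_i-1)f_{t,e}(O_i)$ negligible (van der Vaart and Wellner, 1996, Lemmas 2.3.11 and 2.9.1).

By (C2),

$$Pf_{t,e}=-e'AJ(\theta_c-te-\theta_0)+O_p(\rho^{1+\beta}).$$

Up to negligible terms, therefore,

$$\frac1n\sum_i\zeta_iq_{t,e}(O_i)=e'AJ(\theta^*-\theta_c+te).$$

Condition (C3) allows us to replace $AJ$ by $I$. Minimizing over $e$ gives $W_t/n=t-\|\theta_c-\theta^*\|$, again up to a negligible term.

*Curvature.* For any vector $k$,

$$0\le\|\rho a+k\|-a'(\rho a+k)\le\frac{\|k\|^2}{2\rho}.$$

Take $k=\tilde\theta-\theta^*$. Since $\mathbb E^*\|k\|^2=O_p(\log N/N)$, the right side is negligible. By (10), $W_t/(\omega\sqrt n)$ satisfies (8) for all $t\le2\rho$, with $\tau=\tau(t)$ and a common $\Delta$ such that $\mathbb E^*\Delta=o_p(1)$.

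*Inversion.* Square integrability gives $\|g\|\to1$ and $\max_i|g_i|\to0$ in probability. The radii with $\tau(t)=z\pm\epsilon$ equal $\rho\{1+o_p(1)\}$, so they lie in $(0,2\rho)$ with probability tending to one. Lemma 2 and (2) then give $\tau(\hat t)\to z$ in probability. Finally,

$$\hat\ell=a'\bar\theta-\tau(\hat t)\,\omega/\sqrt n,$$

and the main-sample and full-sample averages of $a'\varphi$ differ by a centered variable with variance $\omega^2(1/n-1/N)=o(1/N)$. This proves (3). □

*Proof of Theorem 3.* Put

$$D=\frac An\sum_i\zeta_ix_ix_i'-I,\qquad k=\frac An\sum_i\zeta_ix_i(y_i-x_i'\tilde\theta).$$

Since $\theta_c=\tilde\theta+a$, for unit $e$ we have

$$\begin{aligned}\frac1n\sum_i\zeta_iq_{t,e}(O_i)&=e'k+e'(I+D)(te-a)\\&=t-1+a'k+\tfrac12\|e-a\|^2+(e-a)'(k+D'e)+(t-1)e'De.\end{aligned}$$

Completing the square gives a lower bound on the minimum, and $e=a$ gives an upper bound. Together,

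$$|W_t/n-(t-1+a'k)|\le\tfrac12(\|k\|+\|D\|)^2+|t-1|\,\|D\|.\tag{11}$$

Moreover,

$$k=\theta^*-\tilde\theta+(AQ-I)(\theta^*-\theta_0)-D(\tilde\theta-\theta_0).\tag{12}$$

For independent centered symmetric $d\times d$ matrices $S_i$, Tropp (2016) gives

$$\mathbb E\Big\|\sum_iS_i\Big\|^2\lesssim\log(2d)\,\Big\|\sum_i\mathbb ES_i^2\Big\|+\log^2(2d)\,\mathbb E\max_i\|S_i\|^2.$$

Apply this to $x_ix_i'-Q$ in the pilot and to $\zeta_ix_ix_i'-Q$ in the main sample. In both cases $\|\mathbb ES_i^2\|=O(d)$ and $\mathbb E\max_i\|S_i\|^2=O(d^2\log^2N)$. Also $\mathbb E\|xu\|^2=O(d)$. It follows that

$$\Lambda:=\|D\|+\|AQ-I\|+\|\theta^*-\theta_0\|+\|\tilde\theta-\theta_0\|+\|\bar\theta-\theta_0\|$$

satisfies $\mathbb E^*\Lambda^2=O_p(d\log^2N/N)=o_p(N^{-1/2})$.

With probability tending to one, both pilot errors in $\Lambda$ are at most one. Then (12) gives $\|k\|\le2\Lambda$ and $\|k-\theta^*+\tilde\theta\|\le\Lambda^2$. In addition, $|t-1|\le|\tau(t)|\,\omega/\sqrt n+\Lambda$.

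By (10) and (11), $W_t/(\omega\sqrt n)$ satisfies (8) with $\Delta=7\sqrt n\,\Lambda^2/\omega+\Lambda$, and $\mathbb E^*\Delta=o_p(1)$. The third-moment bound gives $\|g\|\to1$ and $\max_i|g_i|\to0$ in probability. The inversion step of the preceding proof now applies. □

### A.3. Necessity of the exclusion and failure of the Wald interval

*Proof of Proposition 1.* Fix $P$, $b\in\mathbb R$, $p'\in(p,1)$ and a point $z_0$ in the support of the controls. Let $C_M$ be the law with $z=z_0$, $w$ uniform on $[0,M]$ and $y=(b-1)w$. Put $P'=(1-p')P+p'C_M$.

Under $P'$, every $R\in\mathcal R(p)$ retains at least a fraction $\delta=1-p/p'$ of $C_M$. Its identifying variation therefore satisfies

$$L(R):=\min_\pi\mathbb E_{P'}[R(w-z'\pi)^2]\ge p'M^2\delta^3/12.$$

By the Frisch–Waugh–Lovell theorem and Cauchy–Schwarz, its coefficient on $w$ is within

$$\big\{\mathbb E_P(y-(b-1)w)^2/L(R)\big\}^{1/2}=O(1/M)$$

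of $b-1$, uniformly in $R$. Thus $\vartheta^+(p)\le b$ under $P'$ for large $M$.

Since $(P')^N\ge(1-p')^NP^N$, validity under $P'$ implies $(1-p')^N\,\mathbb P_P(\hat\ell>b)\le\alpha$. Let $p'\downarrow p$ and $b\to-\infty$. □

*Proof of Proposition 2.* Let $(w,y)=(M,M)$ with probability $1/(2N)$, and $(w,y)=(1,0)$ otherwise. A rule retaining masses $m_1$ and $m_0$ of these two types has coefficient $1-m_0/(m_0+m_1M^2)$. For rules in $\mathcal R(0.05)$, we have $m_1\le1/(2N)$ and $m_0\ge0.95-1/(2N)$. Hence

$$\liminf_{M\to\infty}M^2\{1-\vartheta^+(0.05)\}\ge1.9N-1.$$

Suppose the sample contains $j\ge2$ large records. As $M\to\infty$, their leverages tend to $1/j$, the other leverages tend to zero, and

$$M^2(1-\hat\vartheta)\to\frac{N-j}j,\qquad M^4\,\widehat{\rm SE}_{\rm HC3}^2\to\frac{(N-j)^2}{j(j-1)^2}+\frac{N-j}{j^2}.$$

The limit of $M^2(1-\hat\vartheta+1.96\,\widehat{\rm SE}_{\rm HC3})$ is thus at most $1.886N+\sqrt N$. For large $N$ and sufficiently large $M=M_N$, the lower Wald limit exceeds $\vartheta^+(0.05)$ whenever $j\ge2$. The probability of this event tends to $1-1.5e^{-1/2}>0.09$. □

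### A.4. Tipping fractions

*Proof of Corollary 1.* A root of (5) under $R\in\mathcal R(p_n)$ supplies a selection $\chi$ with $\mathbb E[R\chi x\varepsilon]=0$. In particular, $\mathbb E[R\chi q]=0$. The last equation and (4) then give

$$\mathbb E[R\chi]=(1-s)\,\mathbb ER\ge\kappa(1-s).$$

The rule $R\chi$ is feasible in the definition of $p^\dagger_{\rm refit}$, so $p^\dagger_{\rm refit}\le1-\kappa(1-s)$. Take the infimum over roots and apply Theorem 1.

In the regular case, (C1) forces $P(q=1)=0$. By dominated convergence, the derivatives of $\mathbb E\min(1,q)$ in $\lambda$ and $\gamma$ are $\mathbb E[\chi x\varepsilon]$ and $-\mathbb E[\chi z(\lambda'x)]$. Both vanish at the root. The last row of $J$, and hence of $J^{-1}$, is therefore $(0,\dots,0,1)$. The influence function for $s$ is $\min(1,q)-s$, and Theorem 2 gives the expansion because $p_n=O(1/N)$. The central limit theorem gives the limiting coverage. □

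*Proof of Corollary 2.* Take expectations under the normalized retained law. The first three equations in (6) define its adjustments and coefficient. The fourth says that the exclusion $1-\chi$ leaves zero net support, and (4) shows that its share is $s$. Any other exclusion weight $D\in[0,1]$ with $\mathbb E[(1-D)q_b]=0$ has

$$\mathbb ED=\mathbb E[D+(1-D)\lambda q_b]\ge\mathbb E\min(1,\lambda q_b)=s.$$

This proves the first statement.

In the regular case, take expectations under $P$. Since $\mathbb Eq_b>0=\mathbb E[\chi q_b]$, we have $\lambda>0$, and $1/\lambda$ is the support-score cutoff. By (C1), it carries no mass. Put $\nu=(\pi,\eta,\vartheta)$ and let $\varphi_\nu$ be its least-squares influence function. The last equation has derivative $\mathbb E[\chi q_b]=0$ in $\lambda$. The influence function for $s$ is therefore

$$\min(1,\lambda q_b)-s+\lambda\,\mathbb E[\chi\,\partial_\nu q_b]'\varphi_\nu.$$

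This is $-\varphi_A/\xi_*$ in the notation of Konrad and Kuschnig (2026a), and Theorem 2 applies. □
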